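\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{criterion}{Drift criterion}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A Short Proof of Geometric Ergodicity\\ for a Modified Gibbs Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson and Flegal showed that a random scan Gibbs sampler remains geometrically ergodic when each update avoids a sufficiently small neighborhood of the current value. We prove their theorem in a few lines, under a weaker hypothesis, by showing that the drift function of the Gibbs sampler works unchanged for the modified chain. The same estimate removes their restriction on the size of fixed width neighborhoods in a Normal-Normal model.
\end{abstract}

\section{Introduction}

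Let $\varpi$ be a probability distribution whose support is a product $\X=\X_1\times\cdots\times\X_m$, where $\X_i\subseteq\mathbb{R}^{d_i}$. The random scan Gibbs sampler (GS) explores $\varpi$ one component at a time: it selects index $i$ with probability $p_i>0$ and redraws $x_i$ from its conditional distribution given the remaining components $x_{-i}$. How far its output can be trusted depends on its speed of convergence. A chain with kernel $P$ is called {\it geometrically ergodic} if there are a finite function $M$ and a constant $t\in(0,1)$ such that
\begin{equation}\label{eq:ge}
\|P^n(x,\cdot)-\varpi\|_{\mathrm{TV}}\le M(x)\,t^n \qquad (n\ge1)
\end{equation}
for every $x\in\X$.

Extending a discrete construction of \citet{liu}, \citet{jf} introduced a conditional Metropolis-Hastings sampler (CMH) whose proposals avoid a neighborhood of $x_i$.\footnote{All theorem numbers and comparisons refer to the arXiv paper. We have not consulted the subsequent journal article \citep{jf14}.} Their main result, Theorem~1, gives conditions under which the CMH inherits geometric ergodicity from the GS. Their proof extends the integrals in the CMH kernel over the excluded neighborhood, which creates a correction term. To control it they introduce a function $W$ measuring how far the GS drift function $V$ can fall within a neighborhood. They then establish a drift condition for $V+aW$, with the weight $a$ chosen to satisfy two competing inequalities.

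We show that $V$ itself suffices. The CMH proposal density is at most a constant multiple of the full conditional, and the acceptance probability is bounded below. These two facts give the drift condition at once, with no auxiliary function and no weight to choose. They also give it under a weaker restriction on the neighborhoods.

The ingredients are familiar. Johnson and Flegal use the same bound on the proposal to prove their converse theorem. Estimating accepted and rejected moves separately is standard for Metropolis-Hastings chains; see \citet{rz} and \citet{dob} for recent instances. Reusing a drift function for a nearby kernel appears in \citet{rrs} and \citet{kr}. Our contribution is the observation that this direct estimate already yields all of their Theorem~1. Another approach to such samplers is the spectral theory of hybrid chains \citep{rr,qjw}. Where it applies, it has the advantage of needing no drift rate. However, it requires reversible updates and gives \eqref{eq:ge} only for almost every $x$. Our proof uses neither reversibility nor spectral theory, and it covers every $x$.

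Section~\ref{sec:cmh} describes the sampler and states the results, and Section~\ref{sec:ex} revisits the Normal-Normal model. The appendix contains the proofs.

\section{The Conditional Metropolis-Hastings Sampler}\label{sec:cmh}

\subsection{The Algorithm}

Let $\pi(\cdot|x_{-i})$ be the $i$th full conditional density of $\varpi$ with respect to a measure $\mu_i$. When component $i$ is being updated, $x'$ denotes $x$ with $x_i$ replaced by $x_i'$. The GS kernel is $P_{GS}=\sum_i p_iP_{GS_i}$, where
\[
P_{GS_i}f(x)=\int f(x')\,\pi(x_i'|x_{-i})\,\mu_i(dx_i').
\]

The CMH is specified by neighborhoods $B_i(x_i|x_{-i})\subset\X_i$ whose conditional probabilities satisfy
\begin{equation}\label{eq:mass}
0\le q_{\min}\le\int_{B_i(x_i|x_{-i})}\pi(z|x_{-i})\,\mu_i(dz)\le q_{\max}<1
\qquad\text{for all $x$ and $i$.}
\end{equation}
Write $s_i(x)$ for one minus this integral. The proposal density and the acceptance probability for component $i$ are
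\[
q_i(x_i'|x)=\frac{\pi(x_i'|x_{-i})}{s_i(x)}\,I\bigl(x_i'\notin B_i(x_i|x_{-i})\bigr)
\qquad\text{and}\qquad
\alpha_i(x_i'|x)=\min\left\{1,\frac{s_i(x)}{s_i(x')}\right\}.
\]
A rejected proposal leaves the chain at $x$. Hence $P_{CMH}=\sum_ip_iP_{CMH_i}$, where
\begin{equation}\label{eq:kernel}
P_{CMH_i}f(x)=\int\Bigl[\alpha_i(x_i'|x)f(x')+\bigl(1-\alpha_i(x_i'|x)\bigr)f(x)\Bigr]\,q_i(x_i'|x)\,\mu_i(dx_i').
\end{equation}

\subsection{Convergence}

We work in the usual setting of \citet{mt}, in which $\X$ is locally compact, as every closed or open Euclidean set is. A chain is {\it Harris ergodic} if it has invariant distribution $\varpi$ and is $\varpi$-irreducible, aperiodic and Harris recurrent. It is {\it Feller} if $P(\cdot,O)$ is lower semicontinuous for every open set $O$. It satisfies a {\it drift condition} with rate $\gamma\in(0,1)$ if
\begin{equation}\label{eq:drift}
PV(x)\le\gamma V(x)+b\qquad\text{for all }x\in\X,
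\end{equation}
where $b<\infty$ and $V:\X\to[1,\infty)$ has compact sublevel sets. The only outside result needed for our main theorem is the following textbook criterion, on which the original proof also rests \citep[Proposition 6.2.8, Lemma 15.2.8 and Theorem 15.0.1]{mt}.

\begin{criterion}
A $\varpi$-irreducible, aperiodic Feller chain with invariant distribution $\varpi$ is geometrically ergodic if it satisfies a drift condition.
\end{criterion}

\begin{theorem}\label{thm:main}
Let the CMH be Harris ergodic and Feller, with neighborhoods satisfying \eqref{eq:mass}. Suppose the GS satisfies drift condition \eqref{eq:drift} with
\begin{equation}\label{eq:new}
\gamma<\frac{(1-q_{\max})^2}{1-q_{\min}}.
\end{equation}
Then the CMH satisfies a drift condition with the same function $V$ and is geometrically ergodic.
\end{theorem}

In place of \eqref{eq:new}, Theorem~1 of \citet{jf} assumes both
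\[
q_{\max}<\frac12
\qquad\text{and}\qquad
\gamma<\frac{1-2q_{\max}+q_{\min}q_{\max}}{1-q_{\min}}.
\]
Since $q_{\min}q_{\max}\le q_{\max}^2$, the second of these implies \eqref{eq:new}. Theorem~\ref{thm:main} therefore contains their theorem in full. It does not need $q_{\max}<1/2$, and it allows strictly larger $\gamma$ whenever $q_{\min}<q_{\max}$. For instance, when $q_{\min}=0$ the bound on $q_{\max}$ improves from $(1-\gamma)/2$ to $1-\sqrt\gamma$.

The estimate behind Theorem~\ref{thm:main} also gives a converse.

\begin{theorem}\label{thm:conv}
Let the GS and CMH be Harris ergodic and let \eqref{eq:mass} hold. If the CMH is reversible and geometrically ergodic, then the GS satisfies \eqref{eq:ge} for $\varpi$-almost every $x$.
\end{theorem}

This is Theorem~2 of \citet{jf} with two qualifications made explicit. Their proof uses reversibility, and its spectral criterion concerns almost every starting point. Reversibility holds for {\it symmetric} neighborhoods, those for which $x_i'\in B_i(x_i|x_{-i})$ exactly when $x_i\in B_i(x_i'|x_{-i})$. In that case
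\[
\pi(x_i|x_{-i})\,q_i(x_i'|x)\,\alpha_i(x_i'|x)
=\frac{\pi(x_i|x_{-i})\,\pi(x_i'|x_{-i})}{\max\{s_i(x),s_i(x')\}}\,I\bigl(x_i'\notin B_i(x_i|x_{-i})\bigr)
\]
is symmetric in $x_i$ and $x_i'$. Neither qualification applies to Theorem~\ref{thm:main}.

\section{Example: Normal-Normal model}\label{sec:ex}

Following \citet[Section 3.1]{jf}, take $p_1=p_2=1/2$ and let $\varpi$ be the centered bivariate Normal distribution with full conditionals
\[
X_1|X_2\sim N(X_2,1)\qquad\text{and}\qquad X_2|X_1\sim N(X_1/2,\,1/2).
\]
The sampler CMH$_c$ excludes the intervals $x_1\pm c$ and $x_2\pm c/\sqrt2$. With $Z$ standard Normal, \eqref{eq:mass} holds for $q_{\min}=0$ and $q_{\max}=\Pr(|Z|\le c)$.

Johnson and Flegal obtain geometric ergodicity for $c<0.1573$ and leave larger values open, although their simulations favor $c=1.5$. Applying our estimate only to the part of the drift function that an update changes settles the remaining cases.

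\begin{proposition}\label{prop:nn}
For every $c>0$, the sampler CMH$_c$ is geometrically ergodic.
\end{proposition}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\rho=(1-q_{\max})/(1-q_{\min})$. By \eqref{eq:mass} we have $1-q_{\max}\le s_i\le1-q_{\min}$ everywhere, so
\[
q_i(x_i'|x)\le\frac{\pi(x_i'|x_{-i})}{1-q_{\max}}
\qquad\text{and}\qquad
\rho\le\alpha_i(x_i'|x)\le1 .
\]
For $f\ge0$, the bracket in \eqref{eq:kernel} is thus at most $f(x')+(1-\rho)f(x)$. Since $q_i(\cdot|x)$ integrates to one,
\begin{equation}\label{eq:key}
P_{CMH_i}f\le\frac{P_{GS_i}f}{1-q_{\max}}+(1-\rho)f .
\end{equation}
Take $f=V$, average over $i$ with weights $p_i$, and use the GS drift condition:
\[
P_{CMH}V\le\left(\frac{\gamma}{1-q_{\max}}+1-\rho\right)V+\frac{b}{1-q_{\max}} .
\]
The coefficient of $V$ is less than one exactly when $\gamma<\rho(1-q_{\max})$, which is \eqref{eq:new}. The drift criterion completes the proof. \qed

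\subsection{Proof of Theorem \ref{thm:conv}}

We compare Dirichlet forms, as in \citet{tie} and \citet{qjw}. For a reversible Harris ergodic kernel $P$, let $\|P\|$ be its norm on the mean zero functions in $L^2(\varpi)$. Then \eqref{eq:ge} holds for almost every $x$ if and only if $\|P\|<1$ \citep{rr,rt}. Write
\[
\mathcal{E}_P(g)=\langle g,g-Pg\rangle=\frac12\iint\bigl(g(y)-g(x)\bigr)^2P(x,dy)\,\varpi(dx).
\]
Apply \eqref{eq:key} at the point $x$ to $f=(g-g(x))^2$, which vanishes there. Averaging over $i$ and $x$ gives $\mathcal{E}_{GS}(g)\ge(1-q_{\max})\,\mathcal{E}_{CMH}(g)$. The operator $P_{GS}$ is positive semidefinite, being an average of conditional expectations. Taking infima over $g$ with mean zero and norm one, we obtain
\[
1-\|P_{GS}\|=\inf_g\mathcal{E}_{GS}(g)\ge(1-q_{\max})\bigl(1-\|P_{CMH}\|\bigr)>0 ,
\]
as required. \qed

\subsection{Proof of Proposition \ref{prop:nn}}

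The neighborhoods are symmetric, so $\varpi$ is invariant. Each $s_i$ is continuous and positive, so dominated convergence in \eqref{eq:kernel} shows that the chain is Feller. Two successive accepted updates of one component have an everywhere positive density, since the intermediate value need only avoid two bounded intervals. Hence $P_{CMH}^4(x,A)>0$ for every $x$ whenever $\varpi(A)>0$, and the chain is $\varpi$-irreducible and aperiodic. It remains to find a drift condition.

Let $s=\Pr(|Z|>c)>0$, so that $1-q_{\max}=\rho=s$. Choose a positive integer $k$ with $2^{1-k}\le s^2/2$, and set
\[
f_1(x)=x_1^{2k}\qquad\text{and}\qquad f_2(x)=2^kx_2^{2k}.
\]
As a function of $u$, $E(u+Z)^{2k}$ is a monic polynomial of degree $2k$, so it is at most $2u^{2k}+C$ for some constant $C$. Therefore
\begin{align*}
P_{GS_1}f_1(x)&=E(x_2+Z)^{2k}\le2^{1-k}f_2(x)+C,\\
P_{GS_2}f_2(x)&=E\bigl(x_1/\sqrt2+Z\bigr)^{2k}\le2^{1-k}f_1(x)+C.
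\end{align*}
Let $\{i,j\}=\{1,2\}$. An update of component $i$ leaves $f_j$ unchanged, so applying \eqref{eq:key} to $f_i$ alone gives
\[
P_{CMH_i}(f_1+f_2)\le(1-s)f_i+\Bigl(1+\frac s2\Bigr)f_j+\frac Cs .
\]
Averaging over $i$ yields
\[
P_{CMH}(f_1+f_2)\le\Bigl(1-\frac s4\Bigr)(f_1+f_2)+\frac Cs .
\]
Thus $V=1+f_1+f_2$, which has compact sublevel sets, satisfies \eqref{eq:drift} with rate $1-s/4$. \qed

\end{document}
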